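# An Approximation Scheme for Maximum Elastic Scheduling with Two-Phase Routing in Arbitrary Undirected Data Center Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu, Wu, Zheng and Fang computed the maximum admissible load (MAL) and the most elastic placement of virtual machines (VMs) in a tree under the hose model by aggregating the load at the best root. With multiple paths, a single root can miss the MAL by a polynomial factor. This paper treats arbitrary undirected networks with heterogeneous capacities, divisible loads and splittable flows. The root is replaced by a distribution of roots, as in two-phase routing. We give a deterministic polynomial-time approximation scheme (PTAS) for choosing the placement and the distribution together. Its load is at least 1−ε times the optimum for two-phase routing and for fixed single-path routing. It is at least (1−ε)/2 times the optimum for unrestricted, traffic-dependent routing, and it is exact on trees. The same ratios hold for the growth factor of the resulting schedule. We also prove that the two-phase problem is strongly NP-hard and has no fully polynomial scheme unless P = NP. For uniform all-to-all traffic, the method gives a PTAS with no restriction on the splittable routing.

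**Keywords** data center network (DCN), elasticity, hose model, multipath routing, approximation scheme

## 1 Introduction

Maximum elastic scheduling places VMs on physical machines (PMs) so that all loads can grow by the largest common factor without migration. Lu et al. [1] reduced this problem to finding the MAL under the hose model [2]. Their main result (Theorems 2 and 3 of [1]) is that the MAL of a tree is the largest load that can be aggregated at one node, and that scaling this load down gives the most elastic schedule. They proposed regular graphs and multipath routing for further study. This paper handles every undirected topology.

### 1.1 Motivational Example

Take a fat tree with m-port switches, unit link capacities, and one slot in each of its m³/4 PMs. At most m units can be aggregated at any one node. The fat tree rule of [1] also sums over the branches of one node, so its value here is O(m).

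Now let each PM divide its traffic equally among all m²/4 core switches. With every slot occupied, each link carries at most one unit. The MAL is therefore m³/4. For m = 48, one root supports 48 VMs and the network supports 27,648.

Symmetry suggests the right roots in this example. In a heterogeneous network, the best roots depend on the placement and the best placement depends on the roots. The joint problem is not convex.

### 1.2 Our Contributions

Throughout, links are undirected, flows are splittable, and any node may forward traffic. Loads are divisible, as in the proportional schedule of [1], except in Theorem 4.

- We give a PTAS for the two-phase MAL on every network (Theorems 2 and 3). After rescaling ε, it is a (2+ε)-approximation of the unrestricted MAL. The best ratio that we could derive from earlier work is polylogarithmic (Section 5).
- We give a PTAS for the largest load under uniform all-to-all traffic (Theorem 5).
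- We show that, unless P = NP, the two-phase PTAS cannot be made exact or fully polynomial (Theorem 6).

Section 2 develops the scheme, and Section 3 adapts it to all-to-all traffic. Section 4 proves hardness. Section 5 discusses earlier work and the origins of our tools. Section 6 concludes.

## 2 Maximum Elastic Scheduling of VMs for General DCN

### 2.1 Basic Solution Based on LP

The DCN is a connected graph G = (V,E) with n ≥ 2 nodes. It has rational node capacities $N_v\ge0$, not all zero, and rational link capacities $L_e>0$. A switch has $N_v=0$. A set of demands is *routable* if a multicommodity flow meets it with total flow at most $L_e$ on each link e. A demand from a node to itself uses no link.

A *load* is a vector $0\le x\le N$, with total $|x|$. A *hose traffic* for x is a set of nonnegative demands on unordered pairs whose sum at each node u is at most $x_u$. The load is *admissible* if each such traffic is routable, and MAL is the largest admissible total.

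Write $x\otimes p$ for the demands $x_up_h$ on ordered pairs (u,h). For a probability distribution p on V, call x *p-admissible* if $x\otimes p$ is routable. In that case one fixed rule serves every hose traffic: each pair sends a fraction $p_h$ of its demand through h, along the flows from its two ends to h. This is two-phase routing [3,4]. Define

$$R(p)=\max\{|x|: x\text{ is }p\text{-admissible}\},\qquad \mathrm{MAL}_2=\max_p R(p).$$

For fixed p, computing R(p) is a linear program (LP). For the point mass $\mathbf 1_r$, it is a maximum flow to r, which on a tree is the aggregation of [1]. The following theorem collects consequences of known results.

**Theorem 1.**

(a) *$\mathrm{MAL}_2\le \mathrm{MAL}\le2\,\mathrm{MAL}_2$.*

(b) *If all hose traffic for x can be routed on one fixed path per pair, then x is p-admissible for some p.*

(c) *On a tree, $\mathrm{MAL}=\max_rR(\mathbf 1_r)$.*

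*Proof.* (a) The first inequality was explained above. If x ≠ 0 is admissible, then the hose traffic $x_ux_v/|x|$ is routable. Splitting each demand between its two orders shows that x/2 is $(x/|x|)$-admissible (cf. [4]).

(b) For link lengths ℓ ≥ 0, let $d_\ell$ be the shortest-path distance. The VPN theorem [5] states that any capacities L supporting x on one fixed path per pair satisfy $\ell\cdot L\ge\min_r\sum_ux_ud_\ell(u,r)$. Consider the convex hull of the link-load vectors of flows that send x to a single node. If no point of the hull were at most L, a separating hyperplane would give lengths violating this inequality. A point that is at most L is a routing of $x\otimes p$ for some p.

(c) As in [1], given an admissible x, choose r so that each component of G−r holds at most $|x|/2$. For any link, the whole load on the side away from r can communicate across that link. Hence x is $\mathbf 1_r$-admissible. □

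### 2.2 A Relaxed Solution

Let 1/θ ≥ 5 be an integer, and put

$$M=\theta^{-2},\quad \rho=\frac\theta{16},\quad \kappa=\frac{\theta^3}4,\quad \eta=\frac\kappa2,\quad K=\frac4\rho+\frac2{\kappa\rho},\quad \omega=\frac{\kappa^2}{8K^2}.$$

A small weight on one badly connected root can make R(p) tiny. We therefore allow demand to be dropped at a price of M per unit:

$$\Phi(p)=\max\Big\{|x|-M\sum_{u,h}s_{uh}:\ 0\le x\le N,\ \ 0\le s\le x\otimes p,\ \ x\otimes p-s\text{ routable}\Big\}.\tag{1}$$

This LP has polynomial size. For lengths ℓ, write $C=\ell\cdot L$, $d=d_\ell$ and $\hat d=\min\{d,M\}$. Then $\hat d$ satisfies the triangle inequality. A distribution used as an argument denotes an expectation. For example, $\varphi(p)=\sum_hp_h\varphi(h)$ and $\hat d(\xi,p)=\sum_{u,h}\xi_up_h\hat d(u,h)$.

When the link constraints are priced by ℓ, each unit of demand either takes a shortest path or is dropped. LP duality therefore gives

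$$\Phi(p)=\min_{\ell\ge0}\Big\{C+\sum_uN_u\big(1-\hat d(u,p)\big)^+\Big\}.\tag{2}$$

Optimal lengths are computable in polynomial time. The next lemma shows that dropped demand can be restored at little cost.

**Lemma 1.** *Let p be positive on V. In polynomial time one can find a set H with $p(H)\ge1-\theta$ and a load x′ with $|x'|\ge(1-4\theta)\Phi(p)$ that is p′-admissible, where p′ is p conditioned on H.*

*Proof.* Take an optimum (x,s) of (1). If x = 0, use H = V and x′ = 0. Otherwise ignore sources with $x_u=0$, and put

$$\xi=x/|x|,\qquad g=x\otimes p-s,\qquad a_{uh}=g_{uh}/(x_up_h)\in[0,1].$$

Every u satisfies $\sum_hs_{uh}\le\theta^2x_u$, since otherwise removing its load would improve (1). Let

$$H=\Big\{h:\sum_us_{uh}\le\theta|x|p_h\Big\}.$$

The total dropped demand is at most $\theta^2|x|$, so $p(H)\ge1-\theta$.

For h ∈ H, send $s_{uh}$ along routes u → h′ → u′ → h, in proportion to the weights

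$$p_{h'}\,\xi_{u'}\,a_{uh'}\,a_{u'h'}\,a_{u'h}.$$

For a,b,c ∈ [0,1] we have $abc\ge1-(1-a)-(1-b)-(1-c)$. Hence these weights sum to at least $1-2\theta^2-\theta\ge1/2$.

Sum the new traffic over all (u,h). The first legs add at most $2\theta^2g_{uh'}$ to the pair (u,h′). The second legs add at most $2\theta^2g_{u'h'}$ to (u′,h′). The third legs add at most $2\theta g_{u'h}$ to (u′,h).

Since g is routable and $4\theta^2\le\theta$, all demands $x_up_h$ with h ∈ H fit into the capacities $(1+3\theta)L$. Take $x'=x\,p(H)/(1+3\theta)$. The bound follows from $|x|\ge\Phi(p)$ and $(1-\theta)/(1+3\theta)\ge1-4\theta$. □

### 2.3 A Near-Optimal Solution

We search for an unknown optimal root distribution q. A *test* is a function $\varphi:V\to[0,1]$. It *separates* p from q if $\varphi(p)-\varphi(q)\ge\kappa$. A multiplicative update with a separating test moves p toward q, and this can happen only O(log n) times for fixed θ.

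We cannot recognize a separating test, so we branch over candidates. Trying the n tests $\hat d(u,\cdot)/M$ would take quasi-polynomial time. The main step is to construct a list of *constant* size that contains a separating test whenever Φ(p) is too small.

#### 2.3.1 Test Generation

Let cap(S) be the total capacity of the links leaving S, and let $B(v,t)=\{u:d(v,u)\le t\}$. If C > 0, define the distributions

$$\nu(v)=\frac1{2C}\sum_{e\ni v}L_e\ell_e,\qquad \sigma=\frac{\nu+p}2.$$

Call v *light* if $\nu(B(v,2\rho))<\kappa\rho/2$. For light v, let $S_v$ be a ball B(v,t) with $\rho\le t\le2\rho$ that minimizes cap.

We use the inner product $\langle f,f'\rangle=\sum_h\sigma(h)f(h)f'(h)$ and the functions $A_z=\hat d(z,\cdot)/M$. Given a partition of V, let $\bar A_z$ be the σ-weighted average of these functions over the part containing z. Put $\Delta_z=A_z-\bar A_z$.

**Algorithm 1.** Test Generation

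*Input:* a positive distribution p and lengths ℓ. *Output:* a list of tests, empty if C = 0.

1. Let 𝓕 consist of the sets $S_v$ with v light and $p(S_v)\le1-2\kappa$.
2. While two members S, T of 𝓕 intersect, replace S by S∖T if cap(S∖T) ≤ cap(S), and otherwise replace T by T∖S.
3. While two members satisfy $p(S\cup T)\le1-2\kappa$, replace them by their union.
4. Start from the partition {V}. While some node w has $\sum_z\sigma(z)|\langle\Delta_z,\Delta_w\rangle|>\omega$, split every part according to whether $\langle\Delta_z,\Delta_w\rangle\ge0$.
5. Return the indicator of V∖S for each S ∈ 𝓕, and the function $\bar A_z$ for each final part.

#### 2.3.2 Top-Down Search

For a test φ, let $\tilde\varphi$ be φ rounded down to multiples of η. Define the distribution $p^\varphi$ by

$$p^\varphi_h\ \propto\ p_h\big(1-\eta\tilde\varphi(h)/2\big).$$

**Algorithm 2.** Near-Optimal Solution for General DCN

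*Input:* a DCN and 0 < ε < 1. *Output:* a load and its two-phase routing.

1. Set $\theta=1/\lceil5/\varepsilon\rceil$. Build a search tree of depth $D=4\eta^{-2}\lceil\log_2n\rceil$, starting from the uniform distribution.
2. At each search node p, solve (1) and (2), and record the solution of Lemma 1.
3. If p has depth less than D, run Algorithm 1 with the optimal lengths and create a child $p^\varphi$ for each test φ.
4. Also record an optimum of $R(\mathbf 1_r)$ for each r. Return the largest recorded load.

### 2.4 Properties and Extensions

#### 2.4.1 Properties

**Lemma 2.** *For fixed θ, Algorithm 1 runs in polynomial time and returns at most $2+2^{1/\omega^2}$ tests.*

*Proof.* Each iteration of step 2 reduces the sum of the set sizes, which starts at no more than n². After step 3 the sets are disjoint, and any two have total p-mass above $1-2\kappa\ge2/3$. So at most two remain.

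Consider an iteration of step 4, with new averages $\bar A'_z$. On each new part, $\bar A'_z-\bar A_z$ is the average of $\Delta_z$, and $\langle\Delta_z,\Delta_w\rangle$ has constant sign. Therefore

$$\sum_z\sigma(z)\,|\langle\bar A'_z-\bar A_z,\Delta_w\rangle|>\omega.$$

As $\|\Delta_w\|\le1$, Cauchy–Schwarz gives $\sum_z\sigma(z)\|\bar A'_z-\bar A_z\|^2>\omega^2$. By orthogonality, this sum equals the increase in $\sum_z\sigma(z)\|\bar A_z\|^2$, a quantity that lies in [0,1]. There are thus at most $1/\omega^2$ iterations, and each at most doubles the number of parts. □

**Lemma 3.** *Let ξ and q be distributions. Let X > 0 satisfy X ≥ C, and suppose that $X\xi\otimes q$ is routable. If*

$$\hat d(\xi,p)\ge\hat d(\xi,q)+\theta,\tag{3}$$

*then some test returned by Algorithm 1 separates p from q.*

*Proof.* By (3), ℓ ≠ 0, so C > 0. We begin with two observations on cuts.

First, a link e leaves B(v,t) for a set of radii t of measure at most $\ell_e$. For t ≤ 2ρ, it can do so only if it has an end in B(v,2ρ). For light v this gives

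$$\int_\rho^{2\rho}\mathrm{cap}(B(v,t))\,dt\le2C\,\nu(B(v,2\rho))<\kappa\rho C.$$

Hence $\mathrm{cap}(S_v)\le\kappa X$.

Second, suppose $\mathrm{cap}(S)\le\kappa X$, and put a = ξ(S) and b = q(S). Routability gives $a(1-b)+b(1-a)\le\kappa$. The left side is at least each of min{a,1−a}, min{b,1−b} and |a−b|. Since κ < 1/3, either a,b ≥ 1−κ or a,b ≤ κ. Call S *big* in the first situation and *small* in the second.

*Case 1: some light v has $S_v$ big.* The set $S_v$ has diameter at most 4ρ, so

$$\theta\le\hat d(\xi,p)\le4\rho+M\big(\kappa+p(V\setminus S_v)\big).$$

Thus $p(V\setminus S_v)\ge3\theta^3/4-\kappa=2\kappa$, and $S_v$ enters 𝓕 in step 1.

Undirected cuts satisfy

$$\mathrm{cap}(S\setminus T)+\mathrm{cap}(T\setminus S)\le \mathrm{cap}(S)+\mathrm{cap}(T).$$

So step 2 never increases the cut of a member, and every member remains big or small.

Some member always remains big. Indeed, suppose a big S is replaced by S∖T. Either T is big, or $q(S\setminus T)\ge1-2\kappa>\kappa$, in which case S∖T is big.

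After step 3, some member S therefore has $q(S)\ge1-\kappa$ and $p(S)\le1-2\kappa$. The indicator of its complement separates p from q.

*Case 2: $S_v$ is small for every light v.* We claim that moving each unit of mass a distance at most 2ρ turns ξ into a distribution $\xi'\le K\nu$. Draw u from ξ and choose its destination z as follows.

If u is not light, draw z from ν conditioned on B(u,2ρ). Such nodes contribute at most $2\nu(z)/(\kappa\rho)$ to $\xi'(z)$.

If u is light, draw h from q conditioned on $h\notin S_u$, an event of probability at least 1/2. In a fixed routing of $X\xi\otimes q$, draw a simple u–h path with probability proportional to its flow. This path is longer than ρ. Choose a uniform point on its initial segment of length ρ. Let e be the link containing that point, and let z be the end of e that comes first on the path. Then d(u,z) ≤ ρ.

Overall, a path with flow f is drawn with probability at most 2f/X. So a link e is drawn with probability at most $(2L_e/X)(\ell_e/\rho)$. Light nodes therefore contribute at most $4C\nu(z)/(X\rho)\le4\nu(z)/\rho$ to $\xi'(z)$. This proves the claim.

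Exchanging the roles of ξ and q gives a distribution $q'\le K\nu$, obtained from q by moves of distance at most 2ρ. By (3) and the triangle inequality,

$$\sum_z\xi'(z)\big(A_z(p)-A_z(q')\big)\ge\theta^2(\theta-6\rho).\tag{4}$$

We now replace $A_z$ by $\bar A_z$. For the final partition, let $F=\sum_z\xi'(z)\Delta_z$. Since $\xi'\le2K\sigma$, the stopping rule of step 4 gives

$$\|F\|^2\le\sum_w\xi'(w)\sum_z\xi'(z)\,|\langle\Delta_z,\Delta_w\rangle|\le2K\omega.$$

Also $|p_h-q'_h|\le2K\sigma(h)$, so $\sum_h(p_h-q'_h)^2/\sigma(h)\le4K$. By Cauchy–Schwarz,

$$|F(p)-F(q')|\le\sqrt{2K\omega\cdot4K}=\kappa.$$

Subtracting this from (4) shows that some returned test $\varphi=\bar A_z$ satisfies

$$\varphi(p)-\varphi(q')\ge\theta^2(\theta-6\rho)-\kappa.$$

This test is θ²-Lipschitz with respect to d, so moving q′ back to q costs at most 2ρθ². Hence

$$\varphi(p)-\varphi(q)\ge\theta^2(\theta-8\rho)-\kappa=\kappa.\qquad\square$$

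**Lemma 4.** *Fix a distribution q. Starting from the uniform distribution, one cannot make D successive updates $p\mapsto p^\varphi$ in each of which φ separates p from q.*

*Proof.* The relative entropy $\sum_hq_h\ln(q_h/p_h)$ is nonnegative and is initially at most ln n. A separating test satisfies $\tilde\varphi(p)-\tilde\varphi(q)\ge\kappa-\eta=\eta$. For 0 ≤ t ≤ 1/2 we have $-t-t^2\le\ln(1-t)\le-t$. So an update decreases the relative entropy by

$$\sum_hq_h\ln\Big(1-\frac{\eta\tilde\varphi(h)}2\Big)-\ln\Big(1-\frac{\eta\tilde\varphi(p)}2\Big)\ \ge\ \frac\eta2\big(\tilde\varphi(p)-\tilde\varphi(q)\big)-\frac{\eta^2}4\ \ge\ \frac{\eta^2}4.$$

The lemma follows because $D\eta^2/4>\ln n$. □

**Theorem 2 (main theorem).** *For any undirected DCN with divisible loads and splittable flows, Algorithm 2 returns a load x and a two-phase routing for it such that*

$$|x|\ \ge\ (1-\varepsilon)\,\mathrm{MAL}_2\ \ge\ \frac{1-\varepsilon}2\,\mathrm{MAL}.$$

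*The total |x| is also at least 1−ε times that of any load supported by fixed single-path routing, and it equals MAL on trees. The algorithm is deterministic. Its running time is $n^{O(\varepsilon^{-34})}$ times a polynomial in the input length.*

*Proof.* Let $X=\mathrm{MAL}_2$ be attained by a q-admissible load Xξ. Suppose a search node p has $\Phi(p)<(1-\theta)X$, and consider its optimal lengths.

By (2), $C\le\Phi(p)<X$. Routability of $X\xi\otimes q$ gives $C\ge X\hat d(\xi,q)$. Using $X\xi\le N$ in (2), we obtain

$$(1-\theta)X>\Phi(p)\ge X\hat d(\xi,q)+X\big(1-\hat d(\xi,p)\big).$$

Thus (3) holds, and Lemma 3 supplies a test that separates p from q.

By Lemma 4, this cannot happen at every search node. Some node therefore has $\Phi(p)\ge(1-\theta)X$. There, Lemma 1 records a load with total at least $(1-4\theta)(1-\theta)X\ge(1-\varepsilon)X$. The other comparisons follow from Theorem 1 and step 4 of Algorithm 2.

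For the running time, $K=O(\theta^{-4})$ and $1/\omega^2=O(\theta^{-28})$. The search tree has branching $2^{O(\theta^{-28})}$ and depth $O(\theta^{-6}\log n)$, so it has $n^{O(\theta^{-34})}$ nodes. Since tests are rounded, each coordinate of each p has $O(D\log(1/\eta)+\log n)$ bits. The work at each search node is therefore polynomial. □

A *schedule* for a request of size Q > 0 is a vector y ≥ 0 with |y| = Q. Its *growth factor* is the largest λ for which λy is an admissible load. The elasticity in the examples of [1] is λ−1. Our ratios refer to λ.

**Theorem 3.** *Let x be the output of Algorithm 2. For every Q > 0, the growth factor of the schedule Qx/|x| is at least 1−ε times the best possible under two-phase or fixed single-path routing. It is at least (1−ε)/2 times the unrestricted optimum, and it is optimal on trees.*

*Proof.* In each routing model, scaling shows that the best growth factor is the largest supported total divided by Q. The stated schedule can grow by the factor |x|/Q with its routing unchanged. Apply Theorem 2. □

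#### 2.4.2 Extension to Indivisible VMs

Rounding costs little when every link can carry many VMs.

**Theorem 4.** *Suppose all $N_v$ are integers and all $L_e\ge\Lambda>1$. Given a p-admissible load x and a positive integer $Q\le(1-1/\Lambda)|x|$, one can compute an integral p-admissible load of total Q in polynomial time.*

*Proof.* Let y = Qx/|x|. List the nodes in preorder of a spanning tree, and let $Y_i$ be the sum of y over the first i nodes. Give node i the load $y'_i=\lfloor Y_i\rfloor-\lfloor Y_{i-1}\rfloor$. Then $y'_i\le\lceil y_i\rceil\le N_i$ and |y′| = Q.

Every subtree is an interval of the list, so its loads under y and y′ differ by less than 1. Hence a flow on the tree moves y′ to y using less than one unit on each link. For each root h, add $p_h$ times this flow to the flow from $p_hy$ to h. The result routes $y'\otimes p$ with load at most $1+(1-1/\Lambda)L_e\le L_e$ on each link. □

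## 3 Maximum Elastic Scheduling of VMs for All-to-All Traffic

Suppose every VM spreads its traffic evenly over all VMs. A nonzero load x is then feasible if the demands $x_ux_v/|x|$ on unordered pairs are routable, or equivalently if $x\otimes x/(2|x|)$ is routable. These are the flow-well-linked weightings of [6]. Let $\mathrm{MAL}_A$ be the largest feasible total. No two-phase restriction is imposed here.

### 3.1 Near-Optimal Solution

Set $\theta=1/\lceil17/\varepsilon\rceil$. Try each value $X=(1-\theta)^{-i}\max_vN_v$, for integers i ≥ 0, that is at most |N|. For each X, run the search of Algorithm 2 with three changes.

1. At a search node p, use the node capacities $N'_v=\frac12\min\{N_v,Xp_v\}$ in (1) and (2).
2. Add two tests: $\hat d(p,\cdot)/M$, and the indicator of $J=\{v:p_v>N_v/X\}$.
3. From the output x′, H of Lemma 1, let y equal 2x′ on H and zero elsewhere. Record only the load $z=(|y|/X)\,y$.

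Return the largest recorded z.

### 3.2 Properties

**Theorem 5.** *For any undirected DCN with divisible loads and splittable flows, this algorithm returns a feasible all-to-all load of total at least $(1-\varepsilon)\mathrm{MAL}_A$, within the time bound of Theorem 2.*

*Proof.* We have y ≤ N, y/2 ≤ x′ and y/X ≤ p′. Thus |y| ≤ X and z ≤ N. If z ≠ 0, then

$$\frac{z\otimes z}{2|z|}=\frac{y\otimes y}{2X}\le x'\otimes p'.$$

So every recorded load is feasible.

Since $\max_vN_v\le\mathrm{MAL}_A\le|N|$, some trial has $(1-\theta)\mathrm{MAL}_A\le X\le\mathrm{MAL}_A$. Put Y = X/2. There is a distribution ξ with Xξ ≤ N for which $Y\xi\otimes\xi$ is routable. We show that whenever $\Phi(p)<(1-3\theta)Y$, some test separates p from ξ.

If $\sum_v(p_v-N_v/X)^+\ge\theta$, the indicator of J does so. Otherwise $\sum_v(Yp_v-N'_v)<\theta Y$, and (2) gives

$$(1-3\theta)Y>\Phi(p)\ge Y\hat d(\xi,\xi)+Y\big(1-\hat d(p,p)\big)-\theta Y.$$

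Hence $\hat d(p,p)>\hat d(\xi,\xi)+2\theta$. If $\hat d(p,p)\ge\hat d(p,\xi)+\theta$, the test $\hat d(p,\cdot)/M$ separates. If not, then $\hat d(\xi,p)\ge\hat d(\xi,\xi)+\theta$. Since $C\le\Phi(p)<Y$, Lemma 3 applies with q = ξ and with Y in place of X.

By Lemma 4, some search node has $\Phi(p)\ge(1-3\theta)Y$. There $|x'|\ge(1-7\theta)Y$. Restricting 2x′ to H removes at most $Xp(V\setminus H)\le\theta X$, so $|y|\ge(1-8\theta)X$. Finally,

$$|z|=|y|^2/X\ge(1-8\theta)^2(1-\theta)\,\mathrm{MAL}_A\ge(1-17\theta)\,\mathrm{MAL}_A.$$

There are $O(\theta^{-1}\log n)$ trials, which gives the time bound. □

## 4 Hardness

**Theorem 6.** *Computing $\mathrm{MAL}_2$ is strongly NP-hard. Unless P = NP, no (1−ε)-approximation of it runs in time polynomial in both the input length and 1/ε.*

*Proof.* Roth and Viswanathan [7] proved that the following problem is NP-complete. Given $w\in\{\pm1\}^{k\times k}$ and an integer t, decide whether there are signs $r_i,c_j$ with $\sum_{i,j}w_{ij}r_ic_j\ge t$. We may assume k ≥ 5 and 1 ≤ t ≤ k². Put

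$$\beta=\frac1{2k^2},\qquad b=1-\beta,\qquad\alpha=\frac\beta{16},\qquad\gamma=\frac\alpha{10}.$$

*Construction.* For each row i, create a pair $U_i=\{u_i^+,u_i^-\}$ of PMs, each of capacity k(1+α)/2. Join them by a link of capacity kβ/4. For each column j, create a pair $H_j=\{h_j^+,h_j^-\}$ of switches. Join them by a link of capacity

$$k\Big(\frac12-\frac\beta4\Big)-\frac{\alpha bt}{2k}.$$

For all i, j and s = ±1, join $u_i^s$ to $h_j^{sw_{ij}}$ by a *cross link* of capacity 1/2. The total link capacity is $(3k^2-\alpha bt)/2$.

*If suitable signs exist, then $\mathrm{MAL}_2\ge k^2$.* Set

$$x(u_i^s)=\frac{k(1+\alpha sr_i)}2,\qquad p(h_j^s)=\frac{1+bsc_j}{2k}.$$

Let $a_{ij}=\alpha w_{ij}r_ic_j$. Write $\bar a_j$ for its average over column j, and $\bar a\ge\alpha t/k^2$ for its overall average. Put

$$y_j=\frac\beta4+\frac{b(\bar a-\bar a_j)}2\in\Big[\frac{3\beta}{16},\frac{5\beta}{16}\Big].$$

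The demand from $U_i$ to $H_j$ totals 1, and we route it on the 4-cycle that these nodes form. Let $h=h_j^{c_j}$, let u be its neighbor in $U_i$, and let u′, h′ be the other two nodes. With $a=a_{ij}$, the demands of (u,h), (u′,h′), (u′,h) and (u,h′) are respectively

$$\tfrac{(1+a)(1+b)}4,\qquad\tfrac{(1-a)(1-b)}4,\qquad\tfrac{(1-a)(1+b)}4,\qquad\tfrac{(1+a)(1-b)}4.$$

Route the first two directly. Send $y_j/2-a/4$ of the third through u, and the rest through h′. Send $y_j/2+a/4$ of the fourth through u′, and the rest through h. Both specified amounts lie in [0, 11β/64], and both demands are at least 15β/64, so this is possible.

Each cross link then carries 1/2. The link uu′ carries $y_j$, and the link hh′ carries $(1-ab)/2-y_j$. Summing over the 4-cycles, the link inside $U_i$ carries kβ/4 and the link inside $H_j$ carries $k(1/2-\beta/4-b\bar a/2)$. All capacities are respected, and |x| = k².

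*If no suitable signs exist, then $\mathrm{MAL}_2<k^2-\gamma$.* Suppose that x is p-admissible with $X=|x|\ge k^2-\gamma$. Let $x_i=x(U_i)$. Then $x_i\le k(1+\alpha)\le X/2$, so the demand crossing the cut around $U_i$ is at least $x_i$. This cut has capacity k, so $x_i\le k$. The cut around $H_j$ gives $Xp(H_j)\le k$.

Put $P_i=x(u_i^+)-x(u_i^-)$ and $Q_j=p(h_j^+)-p(h_j^-)$. Then

$$|P_i|\le k\alpha+(k-x_i),\qquad\sum_i(k-x_i)\le\gamma,\qquad|Q_j|\le\frac kX,\qquad\sum_j|Q_j|\le1.$$

A bilinear form on a product of boxes is maximized at a vertex. Truncating each $P_i$ to [−kα, kα] therefore gives

$$\sum_{i,j}w_{ij}P_iQ_j\le\frac{\alpha k^2(t-1)}X+\gamma.$$

The hop distance from $u_i^s$ to $h_j^{s'}$ is $(3-w_{ij}ss')/2$. A root in $U_i$ has load-weighted hop distance at least 2(X−k) ≥ 3X/2. Every routing of $x\otimes p$ thus uses total capacity at least $(3X-\sum w_{ij}P_iQ_j)/2$. Comparing this with the available capacity gives

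$$\alpha\Big(bt-\frac{k^2(t-1)}X\Big)\le4\gamma.$$

But $bt\ge t-1/2$ and $k^2(t-1)/X\le t-1+\gamma$. So the left side is at least α(1/2−γ) > 4γ, a contradiction.

Multiplication by 128k⁵ makes all capacities polynomially bounded integers. The relative gap between the two cases is at least $\gamma/k^2=1/(320k^4)$. Both assertions follow. □

## 5 Related Work

The closest work is [1], whose tree algorithm is exact, distributed and linear-time, and remains preferable on trees. Qwareeq, Sawwan and Wu [8] treated the MAL on general graphs through single-source maximum flows. Earlier, Rost, Fuerst and Schmid [9] embedded star-shaped virtual clusters optimally in any topology. They observed that hose embeddings can save resources and proposed an algorithm for them. A load certified by a flow to one node is a single-root load in our terms, and is subject to the gap of Subsection 1.1.

For a *given* load, optimal fixed multipath routing is computable in polynomial time [10]. Two-phase routing goes back to Valiant and Brebner [3], and Kodialam, Lakshman and Sengupta [4] optimized it for hose traffic. The factor 2 in Theorem 1 belongs to this line of work. Our contribution is to optimize the load together with the routing.

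Running the algorithm of [1] on a congestion-preserving decomposition tree [11,12] approximates the MAL within a polylogarithmic factor. Bansal et al. [13] obtained polylogarithmic ratios for placing uniform complete-graph workloads. Their processes are indivisible, so Theorem 5 addresses the divisible counterpart of their problem. Recent work on flow-expander decomposition [14] also rounds the dual lengths of a product flow. It rounds them to sparse cuts with a logarithmic loss, whereas we use them only to produce tests.

Several of our tools are standard:

- The choice of a ball with a small cut follows region growing [15].
- Step 2 of Algorithm 1 is the uncrossing used in min-max graph partitioning [16].
- Step 4 is a weighted form of Frieze–Kannan weak regularity [17], with a row-correlation witness in the spirit of [18].
- Lemma 4 is the usual entropy analysis of multiplicative weights [19].
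- Enumerating logarithmically many choices to solve a bilinear problem is familiar from approximate equilibria [20], where it gives quasi-polynomial time.

The step specific to our problem is Lemma 3. A routable solution either lies almost entirely behind one small cut, or can be moved a short distance to have bounded density relative to the dual volume ν. This dichotomy keeps the branching constant.

## 6 Conclusions

This paper extended maximum elastic scheduling from trees to all undirected networks with divisible loads and splittable flows. For two-phase routing, the problem has a PTAS and, unless P = NP, no fully polynomial scheme. The same algorithm is within a factor 2+ε of unrestricted routing, and a variant is a PTAS for uniform all-to-all traffic. The results are theoretical: the exponent of the running time is far too large for deployment, and we report no experiments. We do not claim that the factor 2 for unrestricted hose routing is optimal.
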